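\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}

\title{Sharp exchange rates between speed and max-norm accuracy\\ for bilinear matrix multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much accuracy a real bilinear formula for the $n\times n$ matrix product must lose when it uses $n^3/\lambda$ products instead of $n^3$.
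First, we prove that relative errors of size $\eps$ in these products can always cause a max-norm error of $\frac12 n\lambda^{2/3}\eps$ on inputs with entries in $[-1,1]$. We also prove that the classical max-norm growth factor is at least $n\lambda$.
Second, we show that neither exponent of $\lambda$ can be raised. For every $\eta\in(0,1)$ and every large enough $\lambda\le n^{c\eta^2}$, where $c>0$ is an absolute constant, we build integer formulas in which rounding the products costs at most $n\lambda^{2/3+\eta}\eps$. In the same range we build formulas with coefficients $0,\pm1$ whose growth factor is at most $n\lambda^{1+\eta}$.
Third, we give a recursive algorithm with $O(n^{2.806})$ operations and first-order max-norm error $O(n^{1.389})\eps$, against the bound $O(n^{3.585})\eps$ for Strassen's algorithm.
The constructions are asymptotic, and they match the lower bounds only as the complexity exponent tends to~$3$.
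\end{abstract}

\section{Introduction}

Strassen's algorithm~\cite{Str69} is faster than the conventional matrix product, and less accurate.
On inputs with entries at most $1$, Brent~\cite{Bre70} bounded its error by $O(n^{\log_2 12})\eps$. The conventional product with pairwise summation has error $O(n\log n)\eps$.
The number $12$ is a \emph{growth factor}, and such factors govern the error bounds of all recursive bilinear algorithms~\cite{BL80,DDHK07,BBDLS16}.

Much work has gone into lowering the growth factor of a given formula.
Bini and Lotti~\cite{BL80} showed that $12$ is the least value among $2\times2$ formulas with $7$ products whose coefficients are signed powers of two.
Dai and Lim~\cite{DL23} related a Euclidean growth factor to the tensor nuclear norm.
Dumas, Pernet and Sedoglavic~\cite{DPS24,DPS25} minimized that factor along the orbit of Strassen's formula and found a more accurate variant. Xie et al.~\cite{Xie26} proved that its value is the global minimum on this orbit.

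These results leave open how accurate a fast formula can be when its size and shape are free.
Miller~\cite{Mil75} proved that a \emph{componentwise} error bound forces $n^3$ multiplications in programs made of additions, subtractions and multiplications; see also~\cite{Dem26}.
His theorem does not concern the max-norm bounds that fast algorithms satisfy. For these we know of no published lower bound in terms of the number of products.

We prove such lower bounds for all real bilinear formulas, and we show that their exponents are sharp.
Consider a formula with $n^3/\lambda$ products. Let $\kappa\eps$ be the largest error caused by rounding its products, when the linear combinations are exact.
Then $\kappa\ge\frac12 n\lambda^{2/3}$. Conversely, $\kappa\le n\lambda^{2/3+\eta}$ can be reached for all large $\lambda\le n^{c\eta^2}$.
We call $2/3$ the \emph{exchange rate} of $\kappa$: it is the best exponent of $\lambda$ in an inequality valid for all formulas.
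The two max-norm growth factors of~\cite{DPS24} have exchange rates $1$ and $1/2$.
Table~\ref{tab} collects the results. The growth factors are all approached by one family with coefficients $0,\pm1$. In this regime the irrational coefficients of~\cite{DPS24} are therefore not needed.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Measure & Every formula & Reached for large $\lambda\le n^{c\eta^2}$ & Coefficients\\
\midrule
error $\kappa$ due to the products & $\ge\frac12 n\lambda^{2/3}$ & $n\lambda^{2/3+\eta}$ & integers\\
growth factor $\gamma_{1,1,\infty}$ & $\ge n\lambda$ & $n\lambda^{1+\eta}$ & $0,\pm1$\\
growth factor $\gamma_{2,1,\infty}$ & $\ge n\lambda^{1/2}$ & $n\lambda^{1/2+\eta}$ & $0,\pm1$\\
growth factor $\gamma_{2,1}$ & $\ge n^3$ (known~\cite{Der16}) & $n^3\lambda^{\eta}$ & $0,\pm1$\\
\bottomrule
\end{tabular}
\caption{Accuracy of real bilinear formulas of size $n$ with at most $n^3/\lambda$ products.}\label{tab}
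\end{table}

For a larger speedup our bounds do not match, but they narrow the gap considerably. With Strassen's number of products, the best exponent of $\gamma_{1,1,\infty}$ lies between $1.19$ and $1.39$, while Brent's is $3.585$.

The constructions use trilinear aggregation, which is due to Pan~\cite{Pan84}. They also use its variant with a shared factor, found in Strassen's identity~\cite{Str87}.
Solomonik and Bl\"aser~\cite{SB26} recently studied a generalized aggregation and its stability in spectral norms.
Random sign isotropies were used for accuracy by Malik and Becker~\cite{MB19}.
Our main new tool is a family of commuting shears of the index grid. It rewrites the matrix product as a short sum of trilinear forms, each of which is either cheap or can be aggregated.

Section~\ref{sec:def} defines the measures of accuracy, and Section~\ref{sec:lower} proves the lower bounds.
Section~\ref{sec:agg} bounds the errors of an aggregation.
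Section~\ref{sec:shear} builds the formulas with small growth factors, and Section~\ref{sec:super} superposes them to reach the rate $2/3$.
Finally, Section~\ref{sec:alg} fixes the parameters and turns the formulas into floating-point algorithms.

\section{Matrix product formulas and their errors}\label{sec:def}

All matrices are real. The norms $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are taken entrywise, and $[m]=\{1,\dots,m\}$.
We identify a matrix $u$ with the linear form $u(A)=\sum_{i,j}u_{ij}A_{ij}$.

\begin{definition}
A \emph{formula} of size $n$ is a list $\cH=(u_t,v_t,w_t)_{t\in[r]}$ of triples of $n\times n$ matrices such that $AB=\sum_t u_t(A)v_t(B)\,w_t$ for all $A,B$. Equivalently,
\begin{equation}\label{eq:tri}
\sum_{t=1}^r u_t(A)\,v_t(B)\,w_t(C)=\sum_{i,j,k}A_{ij}B_{jk}C_{ik}.
\end{equation}
Its \emph{speedup} is $\lambda=n^3/r$. An \emph{output} is a position $o=(i,k)$.
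\end{definition}

Given two seminorms $\|\cdot\|$ and $\|\cdot\|'$, the \emph{load} of a list of triples at an output $o$ is
\[
\sum_t\|u_t\|\,\|v_t\|'\,|w_{t,o}|.
\]
For $q\in\{1,2\}$, let $\gamma_q$ be the largest load when both seminorms are $\|\cdot\|_q$.
These are the growth factors $\gamma_{q,1,\infty}$ of~\cite{DPS24}, and $\gamma_1$ is the classical one.
The Euclidean growth factor is $\gamma_{2,1}=\sum_t\|u_t\|_2\|v_t\|_2\|w_t\|_2$.

Growth factors give upper bounds on the error. The next quantity is an error itself.

\begin{definition}
The \emph{product rounding constant} of a formula is
\[
\kappa=\max_{o}\ \max_{\|A\|_\infty,\|B\|_\infty\le1}\ \sum_t|u_t(A)|\,|v_t(B)|\,|w_{t,o}|.
\]
\end{definition}

In the standard model of floating-point arithmetic~\cite{Hig02}, each operation is multiplied by an arbitrary factor $1+\delta$ with $|\delta|\le\eps$.
If only the $r$ products are perturbed, the worst max-norm error is exactly $\kappa\eps$.
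So in this model $\kappa\eps$ is a lower bound on the worst-case error of every implementation of the formula, however its linear combinations are organized. This includes implementations in an alternative basis.
Clearly $\kappa\le\gamma_1$. The conventional formula has $\kappa=\gamma_1=\gamma_2=n$.

We need two auxiliary factors. For a random matrix $A$ with entries in $[-1,1]$, put $\|u\|_A=(\E\,u(A)^2)^{1/2}$. This seminorm is Euclidean, that is, it comes from a positive semidefinite inner product. It satisfies $\|u\|_A\le\|u\|_1$. Define
\[
\gamma_*=\max_o\sup_A\sum_t\|u_t\|_A\|v_t\|_2|w_{t,o}|,
\qquad
\gamma^*=\max_o\sup_B\sum_t\|u_t\|_2\|v_t\|_B|w_{t,o}|.
\]
Taking independent uniform signs for the entries of $A$ shows that $\gamma_2\le\gamma_*$.

The transposed formula $\cH^{\intercal}=(v_t^\intercal,u_t^\intercal,w_t^\intercal)_t$ has the same $\gamma_1$ and $\gamma_2$, and it exchanges $\gamma_*$ with $\gamma^*$.
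The tensor product $\cH\otimes\cH'$ applies $\cH$ to blocks and $\cH'$ inside the blocks. Size, speedup, $\gamma_1$, $\gamma_2$ and $\gamma_{2,1}$ are multiplicative under this product.

\begin{lemma}\label{lem:tensor}
We have $\gamma_*(\cH\otimes\cH')\le\gamma_*(\cH)\gamma_1(\cH')$ and $\gamma^*(\cH\otimes\cH')\le\gamma_1(\cH)\gamma^*(\cH')$.
\end{lemma}

\begin{proof}
Let $A_e$ be the matrix formed by the entries in position $e$ of all the blocks of $A$. Then $\|u\otimes u'\|_A\le\sum_e|u'_e|\,\|u\|_{A_e}$ and $\|v\otimes v'\|_2\le\|v\|_2\|v'\|_1$. Summing first over the triples of $\cH$ gives the first inequality. The second is symmetric.
\end{proof}

\section{Accuracy lower bounds}\label{sec:lower}

Each output of the matrix product is a bilinear form of rank $n$. The first lemma shares these $n$ dimensions among the products, at most one to each. Its proof is a two-sided version of the scaling to radial isotropic position of Barthe~\cite{Bar98} and Forster~\cite{For02}.

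\begin{lemma}\label{lem:frames}
Let $x_t,y_t\in\R^n$, $t\in[r]$, satisfy $\sum_t x_ty_t^\intercal=I_n$. There are vectors $p_t,q_t\in\R^n$ and numbers $\omega_t\in[0,1]$ with
\[
\sum_tp_tp_t^\intercal=\sum_tq_tq_t^\intercal=I_n,\qquad \|p_t\|_2^2=\|q_t\|_2^2=\omega_t,\qquad\sum_t\omega_t=n,
\]
such that $\langle p_t,x_t\rangle$ and $\langle q_t,y_t\rangle$ are positive whenever $\omega_t>0$, and
\begin{equation}\label{eq:frames}
\sum_{t:\,\omega_t>0}\omega_t\log\frac{\langle p_t,x_t\rangle\langle q_t,y_t\rangle}{\omega_t^2}\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Append zero vectors so that $r>n$. Let $X$ and $Y$ be the matrices with columns $x_t$ and $y_t$.
We first drop the hypothesis $XY^\intercal=I_n$ and assume instead that all $n\times n$ minors of $X$ and $Y$ are non-zero. Under this assumption we prove~\eqref{eq:frames} with $\log|\det XY^\intercal|$ on the right.

For $z\in\R^r$ put
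\[
G=\sum_te^{2z_t}x_tx_t^\intercal,\qquad G'=\sum_te^{-2z_t}y_ty_t^\intercal,\qquad \Phi(z)=\log(\det G\det G').
\]
By the Cauchy--Binet formula, $\Phi(z)\ge 2(\max z-\min z)-O(1)$. Adding a constant to all the $z_t$ does not change $\Phi$. So $\Phi$ has a minimizer.
At a minimizer, set $p_t=G^{-1/2}e^{z_t}x_t$ and $q_t=G'^{-1/2}e^{-z_t}y_t$.
Then $\sum p_tp_t^\intercal=\sum q_tq_t^\intercal=I_n$, and $\partial\Phi/\partial z_t=0$ says that $\|p_t\|_2^2=\|q_t\|_2^2$. Call this number $\omega_t$. It is at most $1$, and the $\omega_t$ add up to $n$.

We have $e^{z_t}\langle p_t,x_t\rangle=\langle p_t,G^{1/2}p_t\rangle$. Concavity of the logarithm, used in an eigenbasis of $G$, gives
\[
\sum_t\omega_t\log\frac{e^{z_t}\langle p_t,x_t\rangle}{\omega_t}\ge\sum_t\langle p_t,(\log G^{1/2})p_t\rangle=\tfrac12\log\det G .
\]
Add the same inequality for $G'$. The factors $e^{\pm z_t}$ cancel. By Cauchy--Binet and Cauchy--Schwarz, $\det G\det G'\ge(\det XY^\intercal)^2$. This proves the claim.

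In general, approximate $X$ and $Y$ by matrices with non-zero minors, and extract a subsequence along which all the $p_t$ and $q_t$ converge.
The $t$-th term of~\eqref{eq:frames} is at most $\omega_t\log(\|x_t\|_2\|y_t\|_2/\omega_t)$.
So the terms with $\omega_t\to0$ have a non-positive upper limit. The other terms are bounded above, hence also bounded below, and they pass to the limit.
\end{proof}

The second lemma provides two kinds of bad inputs. One kind is random, and the other is aligned with the formula.

\begin{lemma}\label{lem:inputs}
Every formula has $\gamma_2\le2\kappa$. Moreover, let $P_t,Q_t$ be matrices with $\sum_tP_{t,e}^2\le1$ and $\sum_tQ_{t,e}^2\le1$ at every position $e$. Then for every output $o$,
\[
\sum_t|u_t(P_t)|\,|v_t(Q_t)|\,|w_{t,o}|\le2\kappa .
\]
\end{lemma}

\begin{proof}
Take independent uniform signs for the entries of $A$ and $B$. Khintchine's inequality with Szarek's constant~\cite{Sza76} states that $\E|u(A)|\ge\|u\|_2/\sqrt2$. This gives $\gamma_2\le2\kappa$.

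Grothendieck's inequality states the following. If a real bilinear form is at most $\kappa$ on the product of two cubes $[-1,1]^N$, then it is at most $K_G\kappa$ when the scalars are replaced by Euclidean vectors of norm at most $1$ and their products by inner products. Here $K_G<2$~\cite{Kri79}.
Apply it to $\sum_t\pm|w_{t,o}|\,u_t\otimes v_t$ and to the vectors $(P_{s,e})_s$ and $(\xi_sQ_{s,e})_s$, where the $\xi_s$ are signs. With the best choice of the signs $\pm$ we get
\[
\sum_t|w_{t,o}|\,\Bigl|\sum_s\xi_s\,u_t(P_s)\,v_t(Q_s)\Bigr|\le2\kappa .
\]
Now average over independent uniform $\xi_s$. The mean absolute value of the inner sum is at least the absolute value of its term $s=t$.
\end{proof}

\begin{theorem}\label{thm:lower}
Every real formula of size $n$ and speedup $\lambda$ satisfies
\[
\gamma_1\ge n\lambda,\qquad\gamma_2\ge n\lambda^{1/2},\qquad\kappa\ge\tfrac12\,n\lambda^{2/3}.
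\]
\end{theorem}

\begin{proof}
\emph{The factor $\gamma_1$.}
By~\eqref{eq:tri} and subadditivity of the square root, $1\le\sum_t|u_{t,ij}v_{t,jk}w_{t,ik}|^{1/2}$ for all $i,j,k$.
Two applications of Cauchy--Schwarz give $\sum_{i,j,k}|u_{ij}v_{jk}w_{ik}|^{1/2}\le(\|u\|_1\|v\|_1\|w\|_1)^{1/2}$. Hence
\[
n^3\le\sum_t(\|u_t\|_1\|v_t\|_1\|w_t\|_1)^{1/2}\le(r\,n^2\gamma_1)^{1/2}.
\]

\emph{A distribution on products and outputs.}
Write $u_t[i]$ for the $i$-th row of $u_t$ and $v_t[k]$ for the $k$-th column of $v_t$, both seen as vectors.
For each output $(i,k)$, equation~\eqref{eq:tri} gives $\sum_tw_{t,ik}\,u_t[i]\,v_t[k]^\intercal=I_n$.
Apply Lemma~\ref{lem:frames} with $x_t=w_{t,ik}u_t[i]$ and $y_t=v_t[k]$. Call the results $p_{tik}$, $q_{tik}$, $\omega_{tik}$.
After changing the signs of some $p_{tik}$, the numbers
\[
\phi_{tik}=\langle p_{tik},u_t[i]\rangle,\qquad\psi_{tik}=\langle q_{tik},v_t[k]\rangle
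\]
are non-negative.
Draw $(t,i,k)$ at random with probability $\omega_{tik}/n^3$, and omit the indices. By~\eqref{eq:frames}, the variable $Z=|w|\phi\psi/\omega^2$ has $\E\log Z\ge0$.

Let $H$ denote entropy, and let $\iota=H(i\mid t)+H(k\mid t)-H(i,k\mid t)\ge0$ be the mutual information of $i$ and $k$ given $t$.
We have $H(t)\le\log r$ and $H(t,i,k)=3\log n-\E\log\omega$. Therefore
\begin{equation}\label{eq:entropy}
H(i,k\mid t)\ge\log\lambda-\E\log\omega\ge\log\lambda .
\end{equation}
We use Gibbs' inequality in the form $\E\log\bigl(\sum_{x}f(x,Y)/f(X,Y)\bigr)\ge H(X\mid Y)$, valid for $f\ge0$.

\emph{Random inputs.}
Let $S=n^{-3}\sum_{t,i,k}\|u_t\|_2\|v_t\|_2|w_{t,ik}|$, so that $S\le\gamma_2/n$.
Since $\phi\le\sqrt\omega\,\|u_t[i]\|_2$ and $\psi\le\sqrt\omega\,\|v_t[k]\|_2$,
\[
S\ge\E\Bigl[Z\,\frac{\|u_t\|_2}{\|u_t[i]\|_2}\,\frac{\|v_t\|_2}{\|v_t[k]\|_2}\Bigr].
\]
The inequalities of Jensen and Gibbs, and then~\eqref{eq:entropy}, give
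\begin{equation}\label{eq:random}
\log S\ge\tfrac12\bigl(H(i\mid t)+H(k\mid t)\bigr)\ge\tfrac12(\log\lambda+\iota).
\end{equation}
This proves the bound on $\gamma_2$.

\emph{Aligned inputs.}
Fix $(i,k)$. Let $P_t$ have rows $p_{ti'k}$, $i'\in[n]$, and let $Q_t$ have columns $q_{tik'}$, $k'\in[n]$. These matrices satisfy the hypothesis of Lemma~\ref{lem:inputs}. Summing its conclusion over all outputs gives
\[
S':=n^{-3}\sum_{t,i,k}|w_{t,ik}|\Bigl(\sum_{i'}\phi_{ti'k}\Bigr)\Bigl(\sum_{k'}\psi_{tik'}\Bigr)\le\frac{2\kappa}{n}.
\]
On the other hand,
\[
S'\ge\E\Bigl[Z\,\omega\,\frac{\sum_{i'}\phi_{ti'k}}{\phi_{tik}}\,\frac{\sum_{k'}\psi_{tik'}}{\psi_{tik}}\Bigr].
\]
We have $H(i\mid t,k)+H(k\mid t,i)=H(i,k\mid t)-\iota$. So Jensen, Gibbs and~\eqref{eq:entropy} give
\begin{equation}\label{eq:aligned}
\log S'\ge\E\log\omega+H(i,k\mid t)-\iota\ge\log\lambda-\iota .
\end{equation}
By~\eqref{eq:random} and~\eqref{eq:aligned}, $S^2S'\ge\lambda^2$. Both $S$ and $S'$ are at most $2\kappa/n$, so $(2\kappa/n)^3\ge\lambda^2$.
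\end{proof}

\begin{remark}
A formula with $\kappa=O(n)$ needs $\Omega(n^3)$ products. This is a max-norm counterpart of Miller's theorem. At the other end, formulas with $n^{9/4+o(1)}$ products exist~\cite{OAI26}, and all of them have $\kappa\ge n^{3/2-o(1)}$.
\end{remark}

The proof also indicates what an optimal formula must look like. The two estimates meet when $\iota=\frac13\log\lambda$. This happens when a typical $w_t$ is supported on $\lambda^{1/3}$ square blocks of side $\lambda^{1/3}$, lying in disjoint rows and columns. This shape guides the construction in Section~\ref{sec:super}.

\section{Aggregating products}\label{sec:agg}

Aggregation replaces several products by one product of sums, and then subtracts the unwanted cross terms. It saves work when the cross terms can be grouped into few products. We add signs, so that an input cannot be aligned with many summands at once.

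Let $\Theta=\F^m\times\Theta_0$, where $\Theta_0$ is a finite set.
For $S\subseteq[m]$, an \emph{$S$-cube} is a set of $2^{|S|}$ points of $\Theta$ that differ only in the bits of $S$.
A function on $\Theta$ \emph{ignores} $S$ if it is constant on every $S$-cube. We then index its values by cubes as well as by points.

\begin{definition}\label{def:sep}
Consider a family $(J_\sigma,K_\sigma,E_\sigma)$ of triples of subsets of $[m]$, indexed by $s$ labels $\sigma$. It is \emph{separating} if:
\begin{enumerate}
\item[(S1)] $|K_\sigma\cap J_\tau|\ge2\log_2s$ for all distinct labels $\sigma,\tau$;
\item[(S2)] for all distinct labels $\sigma,\sigma',\tau$, some bit of $K_\sigma\cap K_{\sigma'}\cap J_\tau$ lies in exactly one of $E_\sigma$ and $E_{\sigma'}$.
\end{enumerate}
We put $\chi_\sigma(\theta)=\prod_{p\in E_\sigma}(-1)^{\theta_p}$, and we write $\cQ_{\sigma\tau}$ for the set of $(K_\sigma\cap J_\tau)$-cubes.
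\end{definition}

A subfamily of a separating family is separating. By (S1),
\begin{equation}\label{eq:count}
\sum_{\sigma\ne\tau}|\cQ_{\sigma\tau}|\le|\Theta| .
\end{equation}

\begin{lemma}\label{lem:orth}
Take a separating family, a label $\tau$, a $J_\tau$-cube $F$, and two Euclidean seminorms $\|\cdot\|$ and $\|\cdot\|'$. For each label $\sigma$, let $\theta\mapsto u_{\sigma\theta}$ be a vector-valued function that ignores $K_\sigma$. Put $\cU^2=\sum_{\theta\in F}\sum_\sigma\|u_{\sigma\theta}\|^2$. Then, for any vectors $z_\theta$,
\begin{gather}
\sum_{\theta\in F}\Bigl\|\sum_\sigma\chi_\sigma(\theta)u_{\sigma\theta}\Bigr\|^2\le2\,\cU^2,\label{eq:orth1}\\
\sum_{\sigma\ne\tau}\ \sum_{Q\in\cQ_{\sigma\tau},\,Q\subseteq F}\|u_{\sigma Q}\|\,\Bigl\|\sum_{\theta\in Q}\chi_\sigma(\theta)z_\theta\Bigr\|'\le\cU\Bigl(\sum_{\theta\in F}\|z_\theta\|'^{\,2}\Bigr)^{1/2}.\label{eq:orth2}
\end{gather}
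\end{lemma}

\begin{proof}
Consider the functions $|Q|^{-1/2}\chi_\sigma\mathbf 1_Q$ on $F$, for $\sigma\ne\tau$ and $Q\in\cQ_{\sigma\tau}$ contained in $F$. They are orthonormal.
Indeed, two of them with the same label have disjoint supports. For different labels, flipping the bit given by (S2) preserves $Q\cap Q'$ and negates $\chi_\sigma\chi_{\sigma'}$.

By Pythagoras' theorem, $\sum_{\theta\in F}\|\sum_{\sigma\ne\tau}\chi_\sigma u_{\sigma\theta}\|^2=\sum_{\theta\in F}\sum_{\sigma\ne\tau}\|u_{\sigma\theta}\|^2$. Adding the term $\sigma=\tau$ costs at most a factor $2$, which gives~\eqref{eq:orth1}.
For~\eqref{eq:orth2}, multiply the first factor of each term by $|Q|^{1/2}$ and divide the second by it. Then apply Cauchy--Schwarz and Bessel's inequality.
\end{proof}

\begin{lemma}\label{lem:agg}
Take a separating family and matrices $u_{\sigma\theta},v_\theta,w_{\sigma\theta}$. Assume that $u_{\sigma\theta}$ ignores $K_\sigma$ and that $w_{\sigma\theta}$ ignores $J_\sigma$. Then $\sum_{\sigma,\theta}u_{\sigma\theta}\otimes v_\theta\otimes w_{\sigma\theta}$ equals
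\begin{equation}\label{eq:agg}
\sum_\theta\Bigl(\sum_\sigma\chi_\sigma u_{\sigma\theta}\Bigr)\otimes v_\theta\otimes\Bigl(\sum_\sigma\chi_\sigma w_{\sigma\theta}\Bigr)
-\sum_{\sigma\ne\tau}\sum_{Q\in\cQ_{\sigma\tau}}u_{\sigma Q}\otimes\Bigl(\sum_{\theta\in Q}\chi_\sigma\chi_\tau v_\theta\Bigr)\otimes w_{\tau Q},
\end{equation}
which has at most $2|\Theta|$ products.
Let $o$ be an output that lies in the support of $w_{\sigma\theta}$ only for $\sigma=\tau$.
\begin{enumerate}
\item[(a)] For the norm $\|\cdot\|_1$, the load of~\eqref{eq:agg} at $o$ is at most $2\sum_\theta|w_{\tau\theta,o}|\sum_\sigma\|u_{\sigma\theta}\|_1\|v_\theta\|_1$.
\item[(b)] For two Euclidean seminorms, it is at most the following sum over the $J_\tau$-cubes $F$:
\[
3\sum_F|w_{\tau F,o}|\Bigl(\sum_{\theta\in F}\sum_\sigma\|u_{\sigma\theta}\|^2\Bigr)^{1/2}\Bigl(\sum_{\theta\in F}\|v_\theta\|'^{\,2}\Bigr)^{1/2}.
\]
\end{enumerate}
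\end{lemma}

\begin{proof}
Expand the first sum of~\eqref{eq:agg}. The terms with equal labels give the required tensor. The others cancel with the second sum, since $u_{\sigma\theta}$ and $w_{\tau\theta}$ are constant on each $Q\in\cQ_{\sigma\tau}$.
The number of products follows from~\eqref{eq:count}, and (a) is the triangle inequality.
For (b), treat each cube $F$ separately. The first sum contributes the constant $\sqrt2$, by Cauchy--Schwarz and~\eqref{eq:orth1}. The second contributes the constant $1$, by~\eqref{eq:orth2} with $z_\theta=\chi_\tau(\theta)v_\theta$.
\end{proof}

\section{Growth factors of sheared formulas}\label{sec:shear}

All rows of $AB$ use the same entries of $B$, so it is tempting to aggregate across rows. This fails as it stands. The indices $j$ and $k$ of a cross term $A_{ij}B_{jk}C_{i'k}$ determine its entry of $B$, so no two such terms can be grouped.

We therefore shear the grid of pairs $(j,k)$, differently for each row. Cross terms between different shears can be grouped.
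The difference between the sheared and the true product is paid for by large boxes, each of which costs a single product.

\begin{proposition}\label{prop:shear}
Let $\beta,L\ge1$ be integers. Put $b=2^\beta$, $\mu=b^L$ and $\Delta=3L^2b^2$. There is a formula of size $n=\mu^{1+1000L^2}$, with coefficients in $\{0,\pm1\}$ and at most $\Delta n^3/\mu$ products, such that
\[
\gamma_1\le\Delta n\mu,\qquad\gamma_2\le\gamma_*\le\Delta n\sqrt\mu,\qquad\gamma_{2,1}\le\Delta n^3 .
\]
\end{proposition}

The construction uses the following data, whose existence is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:forms}
Let $m=1000\log_2\mu$. There are sets $E_\sigma\subseteq[m]$ and linear forms $f_{\sigma p},f'_{\sigma p}\colon\F^\beta\to\F$, for $\sigma\in[\mu]$ and $p\in[m]$, with two properties.
For each $(\sigma,p)$, at least one of $f_{\sigma p}$ and $f'_{\sigma p}$ is zero.
For all non-zero $x,y\in\F^\beta$, the family given by
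\[
J_\sigma=\{p:f'_{\sigma p}(y)=1\},\qquad K_\sigma=\{p:f_{\sigma p}(x)=1\},\qquad E_\sigma
\]
is separating.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:shear}]
\emph{Indices.}
An index $j$ consists of $L$ \emph{registers} in $\F^\beta$ and of $L^2$ \emph{blocks} of $m$ bits. We write these bits $j_{ll'p}$, for $l,l'\in[L]$ and $p\in[m]$. There are $\mu2^{mL^2}=n$ such indices, and $k$ has the same format.
A row index $i$ is a tuple of $1+1000L^2$ elements of $[\mu]$. We name $L^2$ of its components $\sigma_{ll'}$.

\emph{Shears.}
Fix a row $i$. For $x,y\in\F^\beta$ we define permutations of the set of pairs $(j,k)$.
\begin{itemize}
\item The shear $g_l(x)$ adds $x$ to register $l$ of $j$. For all $l'$ and $p$, it also adds $f_{\sigma p}(x)\,k_{ll'p}$ to $j_{ll'p}$, where $\sigma=\sigma_{ll'}$.
\item The shear $h_{l'}(y)$ adds $y$ to register $l'$ of $k$. For all $l$ and $p$, it also adds $f'_{\sigma p}(y)\,j_{ll'p}$ to $k_{ll'p}$, where $\sigma=\sigma_{ll'}$.
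\end{itemize}
At each position $(l,l',p)$ one of the two forms is zero. Hence no shear changes a bit that some shear uses to compute its increments.
So the shears commute, and they define an action of $(\F^\beta)^{2L}$. The registers make this action free.

In the group ring, let $G_l$ be the sum of the elements of the subgroup generated by $g_1,\dots,g_l$. Define $H_l$ likewise, and put $G_0=H_0=1$.
The $g$'s move only $j$ and the $h$'s move only $k$, independently of each other. So every orbit of the subgroup underlying $G_lH_{l'}$ is a \emph{box} $U\times W$, with $|U|=b^l$ and $|W|=b^{l'}$.

\emph{A telescoping identity.}
We have $G_l-G_{l-1}=\sum_{x\ne0}g_l(x)G_{l-1}$, and similarly for $H$. Therefore
\[
1=G_L-\sum_{l=1}^L\sum_{x\ne0}g_l(x)G_{l-1},\qquad
1=H_{L-l+1}-\sum_{l'=1}^{L-l+1}\sum_{y\ne0}h_{l'}(y)H_{l'-1}.
\]
Multiply the terms of level $l$ in the first identity by the second identity. This gives
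\begin{equation}\label{eq:tele}
1=G_L-\sum_{l=1}^L\sum_{x\ne0}g_l(x)\,G_{l-1}H_{L-l+1}
+\sum_{l+l'\le L+1}\ \sum_{x,y\ne0}g_l(x)h_{l'}(y)\,G_{l-1}H_{l'-1}.
\end{equation}
The right-hand side has at most $(Lb)^2$ terms.

For a permutation $\pi$, put $T_i(\pi)=\sum_{j,k}A_{ij}B_{\pi(j,k)}C_{ik}$, and extend $T_i$ linearly to the group ring. Then $T_i(1)$ is the part of~\eqref{eq:tri} that belongs to row $i$.
Up to sign, each term of~\eqref{eq:tele} has the form $z\Sigma$, where $\Sigma$ is the sum of a subgroup and $z^2=1$.
If $O$ is an orbit of this subgroup, then so is $zO$, and we write $zO=U_i(O)\times W_i(O)$. With this notation,
\begin{equation}\label{eq:boxes}
T_i(z\Sigma)=\sum_O\Bigl(\sum_{j\in U_i(O)}A_{ij}\Bigr)\Bigl(\sum_{(j,k)\in O}B_{jk}\Bigr)\Bigl(\sum_{k\in W_i(O)}C_{ik}\Bigr).
\end{equation}
Suppose that the boxes have size $a\times d$. Then~\eqref{eq:boxes} has $n^2/(ad)$ products, and each output of row $i$ occurs in $n/a$ of them.

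We now fix one term of~\eqref{eq:tele} and sum it over all rows. We show that this sum can be computed with at most $2n^3/\mu$ products, which contribute at most $2n\mu$ to $\gamma_1$, at most $3n\sqrt\mu$ to $\gamma_*$, and at most $2n^3$ to $\gamma_{2,1}$. Adding up the terms then proves the proposition.

\emph{Large boxes.}
The terms of the first two kinds in~\eqref{eq:tele} have $ad=\mu$. We use~\eqref{eq:boxes} as it stands, with $n^3/\mu$ products in all.
The contributions to the three factors are at most
\[
\frac na\cdot a\cdot\mu,\qquad\frac na\cdot a\cdot\sqrt\mu,\qquad\frac{n^3}\mu\cdot\mu .
\]

\emph{Small boxes.}
A term of the third kind has $a=b^{l-1}$ and $d=b^{l'-1}$. Put $M=\mu/(ad)$.
Partition the rows into groups of $M$ rows that differ only in $\sigma_{ll'}$, and use this component as the label $\sigma$ of a row within its group.

The subgroup underlying $G_{l-1}H_{l'-1}$ does not depend on $\sigma_{ll'}$, and it neither reads nor changes block $(l,l')$. So all rows of a group have the same set $\Theta$ of orbits, and the same middle factors in~\eqref{eq:boxes}.
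Flipping both $j_{ll'p}$ and $k_{ll'p}$, for $p\in[m]$, gives a free action of $\F^m$ on $\Theta$. We use it to identify $\Theta$ with $\F^m\times\Theta_0$.

For the row with label $\sigma$, position $p$ of block $(l,l')$ holds
\[
j_{ll'p}+f_{\sigma p}(x)k_{ll'p}\ \text{ in } U_i(O),\qquad k_{ll'p}+f'_{\sigma p}(y)j_{ll'p}\ \text{ in } W_i(O).
\]
No other coordinate of these two sets depends on that position. So $U_i(O)$ ignores $K_\sigma$, and $W_i(O)$ ignores $J_\sigma$.

Lemmas~\ref{lem:forms} and~\ref{lem:agg} now apply. They compute the $M$ rows of a group with at most $2n^2/(ad)$ products, hence all the rows with at most $2n^3/\mu$ products.
Every sum in~\eqref{eq:agg} has summands with disjoint supports, so the coefficients are $0,\pm1$.
Parts (a) and (b) of Lemma~\ref{lem:agg} bound the contributions to $\gamma_1$ and $\gamma_*$ by
\[
2\cdot\frac na\cdot Ma\cdot ad=2n\mu
\qquad\text{and}\qquad
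3\cdot\frac na\cdot\sqrt M\,a\cdot\sqrt{ad}=3n\sqrt\mu .
\]
It remains to bound the contribution to $\gamma_{2,1}$. Each product of the first sum in~\eqref{eq:agg} contributes $Mad$, which makes $Mn^2$ for the group.
A cube $Q$ contributes $ad\sqrt{|Q|}\le ad\,|Q|/M$, by (S1). So the second sum contributes at most $Mn^2$ as well. There are $n/M$ groups, and the total is at most $2n^3$.
\end{proof}

\section{Superposing formulas}\label{sec:super}

The formulas of Proposition~\ref{prop:shear} have $\kappa$ close to $n\lambda$, because the all-ones input is aligned with every box.
To do better we superpose $s$ copies of a formula, so that an input can be aligned with only one copy at each output. The other $s-1$ copies then behave as they would on random inputs.

\begin{proposition}\label{prop:super}
Let $\cH$ be a formula of size $n_0$ and speedup $\lambda_0$, and let $s\ge2$ be an integer. There is a formula $\cH'$ of size $n\le(sn_0)^{O(1)}$ and speedup at least $s\lambda_0/3$ such that
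\[
\frac{\kappa(\cH')}{n}\le\frac6{n_0}\Bigl(\gamma_1(\cH)+\sqrt s\,\gamma_*(\cH)+\sqrt s\,\gamma^*(\cH)+s\,\gamma_2(\cH)\Bigr).
\]
If $\cH$ has coefficients $0,\pm1$ and at most $n_0^{O(1)}$ products, then $\cH'$ has integer coefficients of size $n^{O(1)}$.
\end{proposition}

We use $3m$ bits, each of which is declared \emph{plain} or \emph{twisting}.
Every label $\sigma\in[s]$ splits them into $m$ \emph{row} bits, $m$ \emph{inner} bits and $m$ \emph{column} bits.
Let $I_\sigma$ be its plain row bits, $J_\sigma$ all its inner bits, and $K_\sigma$ its plain column bits.
Every twisting bit $p$ carries three diagonal sign matrices $D_p,D'_p,D''_p$ of size $n_0$.
The next lemma is also proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:roles}
For some $m=O(\log(sn_0))$, these data and sets $E_\sigma\subseteq K_\sigma$ and $E'_\sigma\subseteq I_\sigma$ can be chosen with two properties.
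\begin{enumerate}
\item[(i)] The families $(J_\sigma,K_\sigma,E_\sigma)$ and $(J_\sigma,I_\sigma,E'_\sigma)$ are separating.
\item[(ii)] Let $\sigma\ne\tau$, and let $e\ne e'$ be positions in an $n_0\times n_0$ matrix. Some twisting bit $p\in J_\tau$ is a column bit of $\sigma$ for which $X\mapsto D_pXD'_p$ multiplies the entries $e$ and $e'$ by opposite signs. The same holds for some row bit of $\sigma$ and the map $X\mapsto D'_pXD''_p$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:super}]
Put $N=2^m$ and $\cH=(u_t,v_t,w_t)_{t\in[r]}$. We first compute $s$ products $A^\sigma B^\sigma$ of $N\times N$ block matrices with blocks of size $n_0$.

\emph{The products to be superposed.}
Let $\Theta=\F^{3m}\times[r]$. For a label $\sigma$ and a point $\theta=(\xi,t)$, the row, inner and column bits of $\xi$ give block indices $i,j,k$.
Let $D$ be the product of the matrices $D_p^{\xi_p}$ over the twisting bits $p\notin J_\sigma$, and define $D'$ and $D''$ likewise. Put
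\[
u_{\sigma\theta}(A)=u_t(DA^\sigma_{ij}D'),\qquad v_{\sigma\theta}(B)=v_t(D'B^\sigma_{jk}D''),\qquad w_{\sigma\theta}(C)=w_t(DC^\sigma_{ik}D'').
\]
The signs cancel in the sum over $t$. So $\sum_{\sigma,\theta}u_{\sigma\theta}\otimes v_{\sigma\theta}\otimes w_{\sigma\theta}$ is the tensor of the $s$ products.
The three forms ignore $K_\sigma$, $I_\sigma$ and $J_\sigma$ respectively.

\emph{Aggregation.}
Let $\chi'_\sigma$ and $\cQ'_{\sigma\tau}$ refer to the second separating family, and put $V_\theta=\sum_\sigma\chi'_\sigma v_{\sigma\theta}$. The tensor above equals
\begin{equation}\label{eq:two}
\sum_{\tau,\theta}\chi'_\tau u_{\tau\theta}\otimes V_\theta\otimes w_{\tau\theta}
-\sum_{\sigma\ne\tau}\sum_{Q\in\cQ'_{\sigma\tau}}\Bigl(\sum_{\theta\in Q}\chi'_\sigma\chi'_\tau u_{\tau\theta}\Bigr)\otimes v_{\sigma Q}\otimes w_{\tau Q}.
\end{equation}
Since $E'_\tau\subseteq I_\tau$ is disjoint from $K_\tau$, the form $\chi'_\tau u_{\tau\theta}$ still ignores $K_\tau$. So Lemma~\ref{lem:agg} applies to the first sum.
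Together with~\eqref{eq:count}, this computes the $s$ products with at most $3|\Theta|=3N^3r$ multiplications.

\emph{The load at an output.}
Fix inputs with entries in $[-1,1]$, and use the Euclidean seminorms $|u(A)|$ and $|v(B)|$.
Consider the output in position $o$ of the block $C^\tau_{ik}$.
Let $F_t$ be the $J_\tau$-cube whose row and column bits for $\tau$ are $i$ and $k$, and whose last component is $t$. It has $N$ points. Only the cubes $F_t$ contribute to this output. Put
\[
\cU_t^2=\sum_{\theta\in F_t}\sum_\sigma u_{\sigma\theta}(A)^2,\qquad\cV_t^2=\sum_{\theta\in F_t}\sum_\sigma v_{\sigma\theta}(B)^2 .
\]
By Lemma~\ref{lem:agg}(b) and~\eqref{eq:orth1}, the aggregated first sum of~\eqref{eq:two} has load at most $3\sqrt2\sum_t|w_{t,o}|\,\cU_t\cV_t$.
By~\eqref{eq:orth2}, with the roles of $u$ and $v$ exchanged, the second sum has load at most $\sum_t|w_{t,o}|\,\cU_t\cV_t$.
The total load is thus at most $6\sum_t|w_{t,o}|\,\cU_t\cV_t$.

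We now estimate $\cU_t$. Let $\sigma\ne\tau$, and expand $u_{\sigma\theta}(A)^2$ as a sum over pairs of positions $e,e'$.
If $e\ne e'$, flip the bit given by Lemma~\ref{lem:roles}(ii). This preserves $F_t$ and the block $A^\sigma_{ij}$, and it negates the term $(e,e')$.
So only the terms with $e=e'$ survive in the sum over $F_t$, and
\[
\sum_{\theta\in F_t}u_{\sigma\theta}(A)^2\le N\|u_t\|_2^2\qquad(\sigma\ne\tau).
\]
For $\sigma=\tau$, the same sum equals $N\|u_t\|_{\tilde A}^2$. Here $\tilde A=DA^\tau_{ij}D'$, with $j$ uniformly distributed, is a random matrix that does not depend on $t$. Hence
\[
\cU_t\le\sqrt N\bigl(\|u_t\|_{\tilde A}+\sqrt s\,\|u_t\|_2\bigr),\qquad
\cV_t\le\sqrt N\bigl(\|v_t\|_{\tilde B}+\sqrt s\,\|v_t\|_2\bigr),
\]
where $\tilde B$ is defined in the same way. Multiplying out, the load is at most
\[
6N\bigl(\gamma_1+\sqrt s\,\gamma_*+\sqrt s\,\gamma^*+s\gamma_2\bigr).
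\]

\emph{One square product.}
Let $n=sNn_0$, and cut the $n\times n$ matrices into $s\times s$ blocks.
For each block of the right factor, use the scheme above to multiply it by the $s$ matching blocks of the left factor.
This makes $s^2$ calls, hence at most $3s^2N^3r$ products, and each output occurs in $s$ calls. The bounds on the speedup and on $\kappa$ follow.
Every new factor is a signed sum of polynomially many sign-twisted factors of $\cH$, which gives the last claim.
\end{proof}

\begin{corollary}\label{cor:super}
With $\mu,\Delta,L$ as in Proposition~\ref{prop:shear}, there is a formula of size $n=\mu^{O(L^2)}$, with integer coefficients of size $n^{O(1)}$, speedup at least $\mu^3/(3\Delta^2)$, and $\kappa\le24\Delta^2n\mu^2$.
\end{corollary}

\begin{proof}
Let $\mathcal F$ be the formula of Proposition~\ref{prop:shear}. Put $\cH=\mathcal F\otimes\mathcal F^\intercal$, and let $n_0$ be its size. Its speedup is at least $\mu^2/\Delta^2$. By multiplicativity and Lemma~\ref{lem:tensor},
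\[
\gamma_1(\cH)\le\Delta^2n_0\mu^2,\qquad\gamma_*(\cH),\gamma^*(\cH)\le\Delta^2n_0\mu^{3/2},\qquad\gamma_2(\cH)\le\Delta^2n_0\mu .
\]
Apply Proposition~\ref{prop:super} with $s=\mu$.
\end{proof}

\section{Algorithms in floating point}\label{sec:alg}

\subsection{Matching the lower bounds}

\begin{theorem}\label{thm:upper}
There is an absolute constant $c>0$ with the following property. For every $\eta\in(0,1)$ there is $\lambda_\eta$ such that, whenever $\lambda_\eta\le\lambda\le n^{c\eta^2}$, there are formulas of size $n$ with at most $n^3/\lambda$ products of the two following kinds.
\begin{enumerate}
\item[(a)] The coefficients are $0,\pm1$, and $\gamma_1\le n\lambda^{1+\eta}$, $\gamma_2\le n\lambda^{1/2+\eta}$, $\gamma_{2,1}\le n^3\lambda^\eta$.
\item[(b)] The coefficients are integers, and $\kappa\le n\lambda^{2/3+\eta}$.
\end{enumerate}
Both can be evaluated with $O(n^3/\lambda)$ arithmetic operations in total.
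\end{theorem}

\begin{proof}
Let $L=\lceil C/\eta\rceil$, where $C\ge5$ is a large absolute constant.

For (a), take the least $\beta$ with $\mu/\Delta\ge8\lambda$. By minimality, $b^{L-2}=O_L(\lambda)$. For large $\lambda$, it follows that $\Delta\le\lambda^{O(1/L)}$ and $\mu\le\lambda^{1+O(1/L)}$.

For (b), take the least $\beta$ with $\mu^3/(3\Delta^2)\ge8\lambda$. Then $b^{3L-4}=O_L(\lambda)$, so that $\Delta\le\lambda^{O(1/L)}$ and $\mu\le\lambda^{1/3+O(1/L)}$.

Proposition~\ref{prop:shear} and Corollary~\ref{cor:super} give base formulas of size $n_0\le\lambda^{O(L^2)}$, with $r_0\le n_0^3/(8\lambda)$ products.
We choose $c$ so that $n\ge n_0^4$.
Pad the matrices with zeros to size $n_0z\le2n$, where $z=\lceil n/n_0\rceil$. Apply the base formula to blocks of size $z$, and multiply the blocks conventionally.
This uses $r_0z^3\le n^3/\lambda$ products. It multiplies $\gamma_1$, $\gamma_2$ and $\kappa$ by at most $z$, and $\gamma_{2,1}$ by at most $z^3$. The stated bounds follow if $C$ is large enough.

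Finally, the linear combinations of blocks cost $O(r_0n_0^2z^2)$ operations. Since $z\ge n_0^3$, this is negligible next to the $O(r_0z^3)$ operations of the block products.
\end{proof}

Taking $\lambda=n^\delta$ and $\eta=\sqrt{\delta/c}$, and comparing with Theorem~\ref{thm:lower}, we obtain the shape of the speed--accuracy frontier near the cubic exponent.

\begin{corollary}
Among real formulas of size $n\to\infty$ with at most $n^{3-\delta}$ products, the least possible exponents of $n$ in $\kappa$, $\gamma_1$ and $\gamma_2$ are, as $\delta\to0$,
\[
1+\tfrac23\delta+O(\delta^{3/2}),\qquad1+\delta+O(\delta^{3/2}),\qquad1+\tfrac12\delta+O(\delta^{3/2}).
\]
\end{corollary}

The next statement accounts for all rounding errors, not only those of the products.

\begin{corollary}\label{cor:fp}
Let $\eta,\lambda,n$ be as in Theorem~\ref{thm:upper}, and let all sums be evaluated pairwise. To first order in $\eps$, the computed product satisfies
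\[
\|\widehat{AB}-AB\|_\infty\le O(\log n)\,n\lambda^{\alpha+\eta}\,\|A\|_\infty\|B\|_\infty\,\eps
\]
in the two following cases.
\begin{enumerate}
\item[(a)] With $\alpha=1$, for the first formula, when all operations have the same precision.
\item[(b)] With $\alpha=2/3$, for the second formula, when the linear combinations of blocks are computed with $O(\log n)$ guard bits and then rounded once. These combinations are a vanishing fraction of the operations.
\end{enumerate}
\end{corollary}

\begin{proof}
Scale the inputs to norm $1$.
In case (a), each monomial in the expansion of an output passes through $O(\log n)$ roundings. The absolute values of these monomials add up to at most $\gamma_1$.

In case (b), the coefficients and the lengths of the sums are polynomial in $n$. So $O(\log n)$ guard bits make the errors inside the linear combinations contribute $O(\eps)$.
The rounding of the operands, the products and the pairwise sums within the block products then multiply each term $u_t(A)v_t(B)w_{t,o}$ by $1+O(\eps\log n)$. This contributes $O(\log n)\kappa\eps$. The last rounding contributes at most $n\eps$.
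\end{proof}

\subsection{Accuracy at Strassen's speed}

The constant $c$ above is very small, so Theorem~\ref{thm:upper} does not reach the exponent $\log_27$. At that speed a simpler construction, Pan's two-fold aggregation~\cite{Pan84} applied along a random code, is within the square of the optimal loss factor $\lambda$.

\begin{theorem}\label{thm:strassen}
For infinitely many $n$ there is an integer formula of size $n$ with $O(n^{2.80591})$ products and $\gamma_1=O(n^{1.3882})$.
Hence there is a recursive algorithm with $O(n^{2.806})$ operations whose error is, to first order, at most $O(n^{1.389})\|A\|_\infty\|B\|_\infty\eps$ in uniform precision.
\end{theorem}

\begin{proof}
Let $q=\lfloor(4/3)^{m/6}\rfloor$, $s=q^3$ and $n=q2^m$. Cut the matrices into $q\times q$ blocks. We must compute $s$ block products $A^\sigma B^\sigma$ of size $2^m$.

Give each label $\sigma$ an independent uniform word in $\{0,1\}^m$.
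For $\theta=(x,y,z)\in(\{0,1\}^m)^3$, define indices $i,j,k$ position by position. We set $(i_p,j_p,k_p)=(x_p,y_p,z_p)$ if the word has a $0$ in position $p$, and $(i_p,j_p,k_p)=(y_p,z_p,x_p)$ otherwise.
Call the resulting entries $A^\sigma_\theta=A^\sigma_{ij}$, $B^\sigma_\theta=B^\sigma_{jk}$ and $C^\sigma_\theta=C^\sigma_{ik}$. The $8^m$ products
\[
\Bigl(\sum_\sigma A^\sigma_\theta\Bigr)\Bigl(\sum_\sigma B^\sigma_\theta\Bigr)\Bigl(\sum_\sigma C^\sigma_\theta\Bigr)
\]
add up to the required tensor plus the cross terms $\sum_\theta A^{\sigma_1}_\theta B^{\sigma_2}_\theta C^{\sigma_3}_\theta$, where the three labels are not all equal.

At a position where the three words are not all equal, two of the three factors read the same pair of bits. The remaining bit is read by the third factor only.
If there are $d$ such positions, summing over these $d$ bits inside the factors writes the cross term with $2^{3m-d}$ products.
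The expectation of $2^{-d}$ is $(3/4)^m$ when two of the labels coincide, and $(5/8)^m$ when all three differ.
For some choice of the words, the total number of products is therefore at most
\[
8^m\bigl(1+3s^2(3/4)^m+s^3(5/8)^m\bigr)\le5\cdot8^m .
\]

All the factors have non-negative coefficients. So the load at an output is the number of monomials containing it, counted with multiplicity.
An output belongs to $q$ labels. For each of them it lies in $2^ms^2$ monomials of the main products, and in fewer monomials of the cross terms. Thus $\gamma_1\le2ns^2$.
Since $\log_2q=(0.069172\ldots)m-O(1)$, the two exponents follow.

For the algorithm, fix one large $m$ and apply the formula recursively. After $\ell$ levels the first-order error is $O(\ell\gamma_1^\ell)\eps$ on inputs of norm $1$~\cite{BBDLS16,DPS24}.
\end{proof}

By Theorem~\ref{thm:lower}, a formula with $O(n^{\log_27})$ products has $\gamma_1=\Omega(n^{4-\log_27})$, and $4-\log_27>1.19$.

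\section{Conclusion and future work}

We have determined the exchange rate between the number of products of a real bilinear formula and three measures of its max-norm accuracy.
The rate is $1$ for the classical growth factor, $1/2$ for its Euclidean-input variant, and $2/3$ for the worst error caused by rounding the products.
The lower bounds hold at every size and speed. The matching formulas are far too large to be practical.

Three questions remain.
We do not know whether the terms $O(\delta^{3/2})$ can be removed, nor what the frontier is at the exponents of the fastest known algorithms.
When all operations have the same precision, Theorem~\ref{thm:lower} and Corollary~\ref{cor:fp} only place the rate of the total error between $2/3$ and $1$, up to a factor $\log n$.
Finally, our lower bounds concern bilinear formulas. They do not cover algorithms that inspect their inputs, for instance by splitting them into digits.

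\appendix
\section{Supplementary materials}\label{app}

Both proofs use the following Chernoff bound: a binomial variable with mean $M$ is less than $M/2$ with probability at most $e^{-M/8}$.

\begin{proof}[Proof of Lemma~\ref{lem:forms}]
Make independent choices for each $(\sigma,p)$. A fair coin decides which of $f_{\sigma p}$ and $f'_{\sigma p}$ is set to zero, and the other is a uniform linear form. Put $p$ in $E_\sigma$ with probability $1/2$.

Fix non-zero $x$ and $y$. Each of the events $p\in K_\sigma$ and $p\in J_\sigma$ has probability $1/4$.
A bit lies in $K_\sigma\cap J_\tau$ with probability $1/16$, and $m/32\ge2\log_2\mu$. So an instance of (S1) fails with probability at most $e^{-m/128}$.
A bit witnesses an instance of (S2) with probability $1/128$, so the same bound holds for (S2).
There are at most $2b^2\mu^3\le2\mu^5$ instances, and $2\mu^5e^{-m/128}<1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:roles}]
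Let $m'=\lceil200\log_2(sn_0)\rceil$ and $m=2m'$. Group the $3m$ bits into $m'$ plain triples and $m'$ twisting triples.
In each triple, each label assigns the three roles by an independent uniform permutation.
Choose the subsets $E_\sigma\subseteq K_\sigma$ and $E'_\sigma\subseteq I_\sigma$ and all the diagonal signs uniformly and independently.

For either family, a plain triple contributes to an instance of (S1) with probability $1/3$, and $m'/6\ge2\log_2s$. It witnesses an instance of (S2) with probability $1/18$.
For $e\ne e'$, the product of the signs applied to the entries $e$ and $e'$ is a uniform sign. So a twisting triple witnesses an instance of (ii) with probability $1/6$.
Each instance therefore fails with probability at most $e^{-m'/24}\le(sn_0)^{-12}$. There are at most $6(sn_0)^4$ instances, and $sn_0\ge2$.
\end{proof}

\end{document}
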